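# How much can infill sampling improve distribution-free tests of spatial isotropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-free frequency domain methods for irregularly located spatial data have accuracy at best of order $V^{-1/2}$, where $V$ is the volume of the sampling region. Gaussian methods can reach $n^{-1/2}$ with $n$ sites. We find the optimal rate for tests of covariance isotropy whose size is controlled uniformly over processes with bounded $p$th moments and polynomial mixing of order $\beta>d$ in $\mathbb R^d$, $d\ge2$. Power is evaluated at Gaussian Matérn processes with smoothness $\nu$ and small geometric anisotropy. Put $\xi=(1-2/p)\beta/(\beta+d)$ under strong mixing and $\xi=1-2/p$ under $\rho$-mixing. If $\xi\ge1/2$, the smallest detectable anisotropy has order
$$\max\big\{n^{-1/2},\ V^{-(2\nu+d\xi)/(4\nu+d)}\big\}.$$
Hence, for $\xi>1/2$, infill improves on the root-volume rate by a power of $V$, but only up to a saturation point. The lower bound holds for every test and every configuration of sites. The matching test assumes independent sites whose unknown density is positive and $d/2$-Hölder on a known cube, and it is tuned with $\nu$ and the class constants. Lower bounds are also given for spectral moment conditions, variogram parameters and separability.

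*Keywords:* detection boundary; geometric anisotropy; mixed increasing domain; spatial testing; stochastic sampling

## 1. Introduction

Hypotheses about a spatial covariance can be tested without a model for the joint distribution of the data. For isotropy, such tests were given in [9,15]. Van Hala, Bandyopadhyay, Lahiri and Nordman [20] (henceforth [VBLN]), building on [3], treated isotropy, separability and variogram parameters by one frequency domain method. It covers both pure increasing domain (PID) sampling, where the number $n$ of sites is proportional to the volume $V$ of the region, and mixed increasing domain (MID) sampling, where $n/V\to\infty$.

The local alternatives in Corollary 2 of [VBLN] are of order at least $V^{-\kappa/2}$, however large $n$ is. Here $\kappa<1$ sets the spacing of the frequency grid. Subba Rao [19] showed that the Fourier grid reduces the standard error of spectral averages to order $V^{-1/2}$, and that finer grids give no further gain. For Gaussian processes, in contrast, anisotropy can be recovered from a bounded region [1], and leading high-frequency parameters can be estimated at rate $n^{-1/2}$ (see [5]).

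We determine how much of this gap can be closed while keeping size control over a moment and mixing class. Under the conditions of Section 2, and for Gaussian Matérn alternatives, there is an explicit exponent $\gamma\in[1/2,1)$ with the following properties.

(a) No test with uniformly controlled size detects anisotropy of smaller order than $\max\{n^{-1/2},V^{-\gamma}\}$. The bound $V^{-\gamma}$ persists if the process is observed throughout the region.

(b) A suitably tuned test attains this order, with no logarithmic loss, under both PID and MID sampling from an unknown, locally smooth density.

(c) The moment and mixing exponents assumed in [3] give $\gamma>1/2$, so the root-volume rate is not optimal under MID sampling. With exactly four moments and $\rho$-mixing, $\gamma=1/2$ and infill does not improve the rate.

(d) The lower bound applies to every spectral moment condition satisfied by the isotropic Matérn density. It has an analog for separability.

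The main idea is as follows. Infill is informative because it exposes many high frequencies. These carry little of the process variance. A non-Gaussian process can therefore cancel their anisotropy by placing a compensating spectrum on rare patches, which usually miss the sampling region. The moment and mixing bounds limit how much variance such patches can hold, and so fix the finest spatial scale that a valid test can use.

Section 2 describes the sampling scheme and the process classes. Section 3 states the lower bound and constructs the matching test. Section 4 treats other hypotheses and alternatives, Section 5 contains all proofs, and Section 6 concludes.

We close this section with the origins of the tools. Hiding a mean in a rare event goes back to Bahadur and Savage [2], and a version under moment bounds is in [6]. For time series, the exponent $\xi$ corresponds to the strong laws of Rio [16]. Our comparison of Gaussian laws uses a factorization idea of Skorokhod and Yadrenko [18]. The test is built from higher-order quadratic variations [1,10,14], and its correction for the sampling density borrows from higher-order influence functions [17]. To our knowledge, neither the saturation effect nor its exponent has been obtained before.

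## 2. Preliminaries

### 2.1. Spatial sampling scheme

Let $d\ge2$. As in [VBLN], a process $Z(\cdot)$ is observed at sites $s_i=\lambda_nX_i$, $i\le n$, in $\mathcal D_n=\lambda_n\mathcal D_0$, where $\mathcal D_0\subset(-1/2,1/2]^d$. The $X_i$ are i.i.d. with density $f$ and are independent of $Z$. Write $\lambda=\lambda_n\ge1$ and $V=\lambda^d$. We assume $V\to\infty$ and $\liminf n/V>0$, which covers PID and MID sampling.

Only the upper bound requires a condition on $f$. Put $J=\lceil d/2\rceil-1$.

**(F)** On a known closed cube $Q\subset\mathcal D_0$, we have $f\ge1/M_f$, the derivatives of $f$ up to order $J$ are bounded by $M_f$, and those of order $J$ are Hölder with exponent $d/2-J$ and constant $M_f$.

For $d=2$, this says that $f$ is positive and Lipschitz on $Q$.

### 2.2. Process classes and alternatives

For $E,F\subset\mathbb R^d$, let $\alpha(E,F)$ and $\rho(E,F)$ be the strong mixing and maximal correlation coefficients between the $\sigma$-fields generated by $Z$ on $E$ and on $F$. Recall that $\alpha\le\rho$. Distances between sets are measured in the maximum norm $|\cdot|$, while $\|\cdot\|$ is the Euclidean or spectral norm. Let $\Box_j=j+[0,1)^d$ for $j\in\mathbb Z^d$.

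Fix $p\ge4$, $\beta>d$ and $M$. Let $\mathcal P$ consist of the measurable, mean zero, second-order stationary processes with $\sup_sE|Z(s)|^p\le M$ and, for $j\ne l$,
$$\alpha(\Box_j,\Box_l)\le M|j-l|^{-\beta}\ \ (\text{Case }\alpha)\qquad\text{or}\qquad\rho(\Box_j,\Box_l)\le M|j-l|^{-\beta}\ \ (\text{Case }\rho).\tag{2.1}$$
The two cases are treated in parallel. Define
$$\zeta=\begin{cases}\beta/(\beta+d)&\text{in Case }\alpha,\\1&\text{in Case }\rho,\end{cases}\qquad\xi=\zeta\,(1-2/p).$$
**We assume throughout that $\xi\ge1/2$.** This is automatic in Case $\rho$. In Case $\alpha$ it means $\beta(1-4/p)\ge d$. For polynomial mixing rates, Condition (C.1) of [3] requires $\beta(1-4/p)>3d+1$.

Spectral densities are normalized by $\sigma(h)=\int e^{\imath\omega'h}\phi(\omega)\,d\omega$. Fix $\nu>0$ and put $\mu=\nu+d/2$. For a symmetric matrix $A$ with trace zero and $\|A\|\le1/2$, let $P_A$ be the law of the Gaussian process with spectral density
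$$\phi_A(\omega)=\{1+\omega'(I+A)\omega\}^{-\mu}.$$
This is a Matérn process whose geometric anisotropy is measured by $\|A\|$.

We use a large null class for the upper bound and a small one for the lower bound. The large class $\mathcal P_{\rm iso}$ contains all members of $\mathcal P$ with an isotropic covariance. The small class $\mathcal P_0\subset\mathcal P_{\rm iso}$ contains those that are strictly stationary, have spectral density proportional to $\phi_0$, and satisfy the following for all sets $E,F$ at distance $a$:
$$\begin{aligned}&\text{Case }\alpha:\quad\alpha(E,F)\le Mb(1+a)^{-\beta}\quad\text{if $E$ is covered by $b$ unit cubes};\\&\text{Case }\rho:\quad\rho(E,F)\le M(1+a)^{-\beta}.\end{aligned}\tag{2.2}$$
The results then hold for every null class between the two. We take $M$ larger than a constant depending only on $(d,\nu,p,\beta)$.

Finally, set
$$\gamma=\frac{2\nu+d\xi}{4\nu+d},\qquad\delta_n=\max\{n^{-1/2},V^{-\gamma}\},\qquad r_*=V^{-(2\xi-1)/(4\nu+d)}\le1.$$
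The critical spatial scale $r_*$ satisfies
$$r_*^{d/2}V^{-1/2}=r_*^{-2\nu}V^{-\xi}=V^{-\gamma}.\tag{2.3}$$
Constants $C$ may change from line to line, but do not depend on $n$, $A$, the sites or the member of $\mathcal P$.

## 3. Assessing spatial isotropy

### 3.1. A lower bound for all tests

**Theorem 1 (Arbitrary sites).** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Whenever $\|A\|\le c\delta_n$, there is $P\in\mathcal P_0$ such that, for all $s_1,\dots,s_n\in\mathcal D_n$, the laws of $(Z(s_1),\dots,Z(s_n))$ under $P$ and $P_A$ are within $\varepsilon$ in total variation. If $\|A\|\le cV^{-\gamma}$, a single $P$ works for all finite sets of sites in $\mathcal D_n$.*

Thus any test of size at most $\alpha_0$ over $\mathcal P_0$ has power at most $\alpha_0+\varepsilon$ at $P_A$. This holds both conditionally on the sites and unconditionally. Cylinder events generate the $\sigma$-field of $\{Z(s):s\in\mathcal D_n\}$, so the last assertion also covers observation of the whole region.

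**Remark 1.** The null process changes with $n$, while its moment and mixing bounds stay fixed. Theorem 1 therefore concerns size as a supremum over the class. It does not contradict limit theorems for a fixed process, such as those of [VBLN].

### 3.2. Methodology

The test compares squared increments in directions related by a reflection. Its constants $\eta,r_0,K_1,K_2$ are fixed in Section 5.2.

*Directions.* Let $\mathcal F$ be the following finite family of pairs $(v,S)$, with $i\ne j$. Either $v=e_i$ and $S$ interchanges coordinates $i$ and $j$, or $v=(e_i\pm e_j)/\sqrt2$ and $S$ changes the sign of coordinate $j$. One statistic is computed for each pair.

*Increments.* Let $\mathcal C=[-1/2,1/2]^d$ and fix an integer $m\ge\nu+d+1$. Choose a configuration $u^0=(u^0_0,\dots,u^0_{k-1})$ of interior points of $\mathcal C$ such that $u_l^0=lv/(4m)$ for $l\le m$ and no nonzero polynomial of degree less than $m$ vanishes at all $k$ points. Put $w_l^0=(-1)^l\binom ml$ for $l\le m$, and $w_l^0=0$ otherwise.

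For $u\in\mathcal C^k$ with $\|u-u^0\|\le\eta$, let $w(u)$ be the orthogonal projection of $w^0$ onto
$$\Big\{w\in\mathbb R^k:\ \sum_lw_lq(u_l)=0\text{ for all polynomials $q$ of degree less than }m\Big\}.$$
For other $u$, put $w(u)=0$. The constraints have full rank near $u^0$, so $w(\cdot)$ is continuous there, with $w(u^0)=w^0$.

*Cells.* Choose $r\le r_0$ with $1/r$ an integer and
$$r\asymp\max\{r_*,(V/n)^{1/d}\},\qquad\text{and put}\qquad\epsilon_n=(r/\lambda)^{d/2}.\tag{3.1}$$
Let $\Lambda=\{j:\Box_j\subset\lambda Q\}$, and let $B\asymp V$ be its cardinality. Split each $\Box_j$, $j\in\Lambda$, into $r^{-d}$ cells $x+r\mathcal C$, indexed by their centers $x$.

Call a cell *full* if it contains at least $k(J+1)$ sites. In a full cell, take the $k(J+1)$ sites of smallest index and map them to $\mathcal C$ by $s\mapsto(s-x)/r$. Group them in order into configurations $u,y_1,\dots,y_J\in\mathcal C^k$. With $Su=(Su_l)_l$, define
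$$H_x=\Big\{\sum_lw_l(u)Z(x+ru_l)\Big\}^2,\qquad H_x^*=\Big\{\sum_lw_l(Su)Z(x+ru_l)\Big\}^2.$$

*Design correction.* Let $\Pi(\cdot,\cdot)$ be the kernel of the orthogonal projection of $L^2(\mathcal C^k)$ onto polynomials of degree at most $J$. Put
$$\Omega_x=\sum_{j=0}^J\prod_{i=1}^j\{1-\Pi(u,y_i)\},\qquad T_x=\Omega_x(H_x-H_x^*)-K_1\epsilon_n(H_x+H_x^*).$$
Set $T_x=0$ if the cell is not full. The weights $\Omega_x$ are bounded, and equal one when $d=2$.

*Test.* Fix $t>2\beta/(\beta-d)$ and let
$$Y_j=r^d\sum_{x\in\Box_j}T_x,\qquad\bar Y=\frac1B\sum_{j\in\Lambda}Y_j,\qquad\widehat\tau=\Big(\frac1B\sum_{j\in\Lambda}|Y_j|^t\Big)^{1/t}.$$
Isotropy is rejected if, for at least one pair in $\mathcal F$,
$$\bar Y>K_2\big(B^{-1/2}\widehat\tau+B^{-\xi}\big).\tag{3.2}$$

**Theorem 2 (PID or MID cases).** *Suppose (F) holds and let $\alpha_0\in(0,1)$. The constants of the test, and a constant $c_0>0$, can be chosen so that the following hold, with probabilities taken over both the process and the sites.*

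(i) *For all large $n$, $\ \sup_{P\in\mathcal P_{\rm iso}}P(\text{reject})\le\alpha_0$.*

(ii) *For each $\varepsilon>0$ there is $K$ such that, for all large $n$,*
$$\inf_{K\delta_n\le\|A\|\le c_0}P_A(\text{reject})\ge1-\varepsilon.$$

**Remark 2.** The test uses $p,\beta,M,M_f,Q$ and $\nu$, but not $f$ or the axes of anisotropy. Part (i) places no smoothness condition on the null process, so a wrong choice of $\nu$ affects only the power.

### 3.3. Illustration

Theorems 1 and 2 identify $\delta_n$ as the detection boundary. It equals $n^{-1/2}$ until $n$ reaches $V^{2\gamma}$, and further sites do not improve it. Table 1 gives $\gamma$ for the two Matérn smoothness values used in the simulations of [VBLN].

**Table 1.** The exponent $\gamma$ for $d=2$ in Case $\rho$

| | $p=4$ | $p=5$ | $p=8$ | $p\to\infty$ |
|---|---|---|---|---|
| $\nu=1/2$ (exponential) | $1/2$ | $11/20$ | $5/8$ | $3/4$ |
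| $\nu=1$ | $1/2$ | $8/15$ | $7/12$ | $2/3$ |

Saturation is caused by the size requirement. The Gaussian laws $P_0$ and $P_A$ can be separated at order $n^{-1/2}$ under any rate of infill (Remark 3). By Theorem 1, however, a test whose power tends to one along $\|A_n\|=o(V^{-\gamma})$ has size tending to one over $\mathcal P_0$.

## 4. Extensions to other covariance assessments

All members of $\mathcal P_0$ share one correlation function and one normalized spectral distribution. Theorem 1 therefore applies directly to the general framework of [VBLN].

**Corollary 1.** *Let $\varepsilon,c$ be as in Theorem 1 and let $\|A\|\le c\delta_n$.*

(i) *Suppose $\int G_{\theta_0}\phi_0=0$ for an estimating function $G_{\theta_0}$. Any test of $\int G_{\theta_0}\phi=0$ with size at most $\alpha_0$ over the null members of $\mathcal P$ has power at most $\alpha_0+\varepsilon$ at $P_A$.*

(ii) *Suppose a confidence region for the anisotropy matrix of the scale-invariant Matérn variogram has coverage at least $1-\alpha_0$ on $\mathcal P_0\cup\{P_A\}$. Then it contains both $0$ and $A$ with $P_A$-probability at least $1-2\alpha_0-\varepsilon$.*

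For separability, let $g_1$ be the indicator of $[0,1/2]^d\cup[-1/2,0]^d$. With $\widehat g(\omega)=\int g(x)e^{-\imath\omega'x}dx$, define
$$\phi^{\rm sep}_\delta(\omega)=\prod_{i=1}^d\frac1{1+\omega_i^2}-\delta\,\widehat g_1(\omega)^2,\qquad\widehat g_1(\omega)=2\cos\Big(\sum_i\frac{\omega_i}4\Big)\prod_i\frac{2\sin(\omega_i/4)}{\omega_i}.$$
At $\delta=0$ this is the separable exponential model. For small $\delta>0$ it is a spectral density that is not even in $\omega_1$, and hence is not separable.

**Proposition 4.1.** *Take $\nu=1/2$ in the definition of $\gamma$. Theorem 1 remains true with $\phi_0$, $\phi_A$ and $\|A\|$ replaced by $\phi^{\rm sep}_0$, $\phi^{\rm sep}_\delta$ and $\delta\ge0$.*

We do not claim that this bound is sharp. The next result returns to isotropy. It shows that any gain over the root-volume rate requires a restriction on the alternative beyond its covariance.

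**Proposition 4.2.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that, if $\|A\|\le cV^{-1/2}$, some $P\in\mathcal P_0$ and some $P'\in\mathcal P$ with spectral density $\phi_A$ are within $\varepsilon$ in total variation on every finite subset of $\mathcal D_n$.*

## 5. Theoretical development and proofs

### 5.1. A key result for the test statistic

The term $B^{-\xi}$ in (3.2) allows for contributions to the mean that are too rare to be observed. The following inequality shows that the data calibrate the rest.

**Proposition 5.1.** *Let $\Lambda\subset\mathbb Z^d$ have $B$ elements. Let $Y_j$, $j\in\Lambda$, satisfy $E|Y_j|^{p/2}\le M'$ and $\sum_jEY_j\le0$, and suppose each pair $(Y_j,Y_l)$ obeys the mixing bound in (2.1). For each $\alpha_1\in(0,1)$ there are $K_2$ and $B_0$, depending only on $(d,p,\beta,t,M,M',\alpha_1)$, such that (3.2) has probability at most $\alpha_1$ when $B\ge B_0$.*

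**Proof.** Let $\vartheta=K'B^{-\zeta}$, with $K'$ chosen below and $B$ so large that $\vartheta<1$. Choose $z\ge0$ with
$$B^{-1}\sum_jP(|Y_j|>z)\le\vartheta\le B^{-1}\sum_jP(|Y_j|\ge z).$$
Let $W_j=\max\{-z,\min(z,Y_j)\}$ and $\tau^t=B^{-1}\sum_jE|W_j|^t$, so that $\tau^t\ge\vartheta z^t$. Put $D=B^{-1}\sum_j|Y_j-W_j|$. From $E\bar Y\le0$ and Hölder's inequality,
$$\bar Y\le(\bar W-E\bar W)+D+ED,\qquad ED\le C\vartheta^{1-2/p}=C(K')^{1-2/p}B^{-\xi}.\tag{5.1}$$
Davydov's inequality [8, Section 1.2.2] bounds $|\mathrm{Cov}(W_j,W_l)|$ by $8\alpha^{1-2/t}\|W_j\|_t\|W_l\|_t$, where $\alpha$ is the mixing coefficient of the pair. Since $\beta(1-2/t)>d$,
$$\mathrm{Var}(\bar W)\le CB^{-2}\sum_j\|W_j\|_t^2\le C\tau^2/B.\tag{5.2}$$

It remains to show that $\widehat\tau\ge\tau/2$ with high probability. This is trivial if $z=0$. Otherwise let $U_j=|W_j/z|^t\in[0,1]$ and $q=E\bar U=(\tau/z)^t\in[\vartheta,1]$.

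In Case $\alpha$, $\mathrm{Cov}(U_j,U_l)\le\min\{EU_j,\,C|j-l|^{-\beta}\}$. Splitting the sum at $|j-l|=q^{-1/\beta}$ gives $\mathrm{Var}(\bar U)\le Cq^{1-d/\beta}/B$. In Case $\rho$, $\mathrm{Var}(\bar U)\le CB^{-2}\sum_j\mathrm{Var}(U_j)\le Cq/B$. In both cases, $\widehat\tau^t\ge z^t\bar U$ and Chebyshev's inequality give
$$P(\widehat\tau<\tau/2)\le P(\bar U<q/2)\le Cq^{-1/\zeta}/B\le C(K')^{-1/\zeta}.$$
Choose $K'$ to make this at most $\alpha_1/3$. Then apply Markov's inequality to $D$ and Chebyshev's inequality to $\bar W$, using (5.1) and (5.2), and take $K_2$ large. ∎

### 5.2. Proof of Theorem 2

**Step 1: the design correction.** Let $\mathcal L$ record which cell, if any, contains each site. Given $\mathcal L$, all the selected configurations are independent. Those in cell $x$ have density $F_x(u)\propto\prod_lf((x+ru_l)/\lambda)$ on $\mathcal C^k$.

The projection $\Pi$ is bounded in the supremum norm. Hence (F) and Taylor's theorem give
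$$\|F_x-1\|_\infty+\|\Pi F_x-1\|_\infty\le Cr/\lambda,\qquad\|F_x-\Pi F_x\|_\infty\le C\epsilon_n.$$
Averaging $\Omega_x$ over $y_1,\dots,y_J$ yields $\bar\Omega_x(u)=\sum_{j\le J}\{1-\Pi F_x(u)\}^j$, and
$$F_x\bar\Omega_x=1-(1-\Pi F_x)^{J+1}+(F_x-\Pi F_x)\bar\Omega_x.$$
We have $J+1\ge d/2$, and $F_x\ge1/2$ for large $n$. So $K_1$ can be fixed with $|F_x\bar\Omega_x-1|\le K_1\epsilon_nF_x$.

Let $\bar H(u)$ and $\bar H^*(u)$ be the means of $H_x$ and $H_x^*$ given the sites. By stationarity they do not depend on $x$. Put $\Gamma=\int_{\mathcal C^k}(\bar H-\bar H^*)\,du$. For every full cell,
$$\Gamma-2K_1\epsilon_n\int(\bar H+\bar H^*)F_x\,du\ \le\ E(T_x\mid\mathcal L)\ \le\ \Gamma.\tag{5.3}$$

**Step 2: size.** Under isotropy, $\bar H^*(u)=\bar H(Su)$. The map $u\mapsto Su$ preserves Lebesgue measure on $\mathcal C^k$, so $\Gamma=0$ and $E(Y_j\mid\mathcal L)\le0$. The weights are bounded, so Minkowski's inequality gives $E(|Y_j|^{p/2}\mid\mathcal L)\le C$.

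Given $\mathcal L$, the sites in different unit cubes are independent. The covariance of a function of $Y_j$ and a function of $Y_l$ is therefore the average of their conditional covariances given the sites. It follows that $(Y_j,Y_l)$ inherits (2.1), conditionally on $\mathcal L$. Proposition 5.1, with $\alpha_1$ equal to $\alpha_0$ divided by the number of pairs in $\mathcal F$, fixes $K_2$ and proves (i).

**Step 3: the mean under $P_A$.** Let $\widehat w_u(\omega)=\sum_lw_l(u)e^{\imath\omega'u_l}$, and write $D^j$ for any partial derivative of order $j$. The weights annihilate polynomials of degree less than $m$, so
$$|D^j\widehat w_u(\omega)|\le C\min\{1,\|\omega\|^{m-j}\},\qquad0\le j\le m.\tag{5.4}$$
Define
$$\Psi(u,r,A)=\int|\widehat w_u(\omega)|^2\{r^2+\omega'(I+A)\omega\}^{-\mu}\,d\omega.$$
Rescaling frequencies gives $\bar H(u)=r^{2\nu}\Psi(u,r,A)$ and $\bar H^*(u)=r^{2\nu}\Psi(Su,r,SAS)$. Thus
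$$\Gamma=r^{2\nu}\int_{\|u-u^0\|\le\eta}\{\Psi(u,r,A)-\Psi(u,r,SAS)\}\,du.$$

By (5.4), $\Psi$ and its first two derivatives in $A$ are uniformly bounded. By dominated convergence, its gradient at $A=0$ is continuous in $(u,r)$ at $(u^0,0)$. Since $\widehat w_{u^0}(\omega)=(1-e^{\imath v'\omega/(4m)})^m$, a linear change of variables gives
$$\Psi(u^0,0,A)=C_\nu\det(I+A)^{-1/2}\{v'(I+A)^{-1}v\}^\nu,\qquad C_\nu>0.$$
The derivative of this expression at zero, in a trace zero direction $A$, is $-\nu C_\nu v'Av$.

As $(v,S)$ ranges over $\mathcal F$, the difference $v'SASv-v'Av$ takes all the values $A_{jj}-A_{ii}$ and $\pm2A_{ij}$. Because $A$ has trace zero, the largest of these is at least $\max_{i,j}|A_{ij}|\ge\|A\|/d$. We can therefore fix small $\eta,r_0,c_0$ and a constant $c_1>0$ such that, for $r\le r_0$ and $\|A\|\le c_0$, some pair satisfies $\Gamma\ge c_1r^{2\nu}\|A\|$. Every pair satisfies $|\Gamma|\le Cr^{2\nu}\|A\|$.

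By (5.3), for full cells,
$$E(T_x\mid\mathcal L)\ge r^{2\nu}(c_1\|A\|-C\epsilon_n),\qquad|E(T_x\mid\mathcal L)|\le Cr^{2\nu}(\|A\|+\epsilon_n).\tag{5.5}$$
The first bound holds for the pair just found, and the second holds for all pairs.

**Step 4: fluctuations under $P_A$.** Given the sites, two increments from cells $x$ and $\tilde x$ have covariance
$$r^{2\nu}\int e^{\imath\omega'(x-\tilde x)/r}\,\widehat w_1(\omega)\overline{\widehat w_2(\omega)}\,\{r^2+\omega'(I+A)\omega\}^{-\mu}\,d\omega,$$
where $\widehat w_1$ and $\widehat w_2$ satisfy (5.4). Consider the integrand without its exponential factor. Its derivatives up to order $d+1$ are uniformly bounded on $\|\omega\|\le1$, because $2m\ge2\mu+d+1$. Elsewhere they are $O(\|\omega\|^{-2\mu})$, which is integrable. Integration by parts bounds the covariance by $Cr^{2\nu}(1+|x-\tilde x|/r)^{-d-1}$.

Given the sites, a sum of $T_x$ over $N$ cells is therefore a Gaussian quadratic form with variance at most $CNr^{4\nu}$. The $L^t$ norm of a centered Gaussian quadratic form is at most $t-1$ times its standard deviation [11, Theorem 5.10].

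The means of the $T_x$ given the sites are bounded by $Cr^{2\nu}$, and they are independent given $\mathcal L$. Hoeffding's inequality controls their sum. Combining the two contributions,
$$\Big\|\sum_x\{T_x-E(T_x\mid\mathcal L)\}\Big\|_t\le Cr^{2\nu}\sqrt N.$$
Apply this to all $Br^{-d}$ cells, and then to the cells of each $\Box_j$. With (5.5), we obtain
$$\|\bar Y-E(\bar Y\mid\mathcal L)\|_t\le Cr^{2\nu}\epsilon_n,\qquad B^{-1/2}\|\widehat\tau\|_t\le Cr^{2\nu}(B^{-1/2}\|A\|+\epsilon_n).\tag{5.6}$$

**Step 5: power.** A site falls in a given cell with probability at least $r^d/(M_fV)\ge1/(Cn)$. So, for large $n$, each cell is full with probability at least some constant $2c_2>0$. Multinomial counts are negatively associated [12], so the indicators of fullness have nonpositive covariances. The proportion of full cells thus exceeds $c_2$ with probability $1-O(1/B)$.

Take the pair from Step 3. By (5.5) and (5.6), with probability at least $1-\varepsilon$ for large $n$,
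$$r^{-2\nu}\big\{\bar Y-K_2(B^{-1/2}\widehat\tau+B^{-\xi})\big\}\ge c_1c_2\|A\|-C_\varepsilon\big(B^{-1/2}\|A\|+\epsilon_n+r^{-2\nu}V^{-\xi}\big).$$
By (2.3) and (3.1), $\epsilon_n+r^{-2\nu}V^{-\xi}\le C\delta_n$. The right side is therefore positive when $\|A\|\ge K\delta_n$ with $K$ and $n$ large. ∎

**Remark 3.** Steps 1, 3 and 4, and the count of full cells, remain valid for $r\asymp(V/n)^{1/d}$, in which case $\epsilon_n\asymp n^{-1/2}$. By (5.5) and (5.6), rejecting when some $\bar Y$ exceeds a large multiple of $r^{2\nu}n^{-1/2}$ separates $P_0$ from $P_A$ for $Kn^{-1/2}\le\|A\|\le c_0$.

### 5.3. Two lemmas for the lower bounds

Write $\langle\omega\rangle=(1+\|\omega\|^2)^{1/2}$, and let $\check q$ denote the inverse Fourier transform of $q$. Fix a smooth, real, even function $\chi$ that is supported in $(-1,1)^d$ and equals one near the origin.

**Lemma 1.** *Let $q$ be smooth, real and even, with $|D^jq(\omega)|\le C_j\langle\omega\rangle^{-\mu'-j}$ for all $j$ and some $\mu'>d/2$. For $a\ge1$, let $g=\chi(\cdot/a)\check q$. Then, for every $\ell>0$,*
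$$|\widehat g(\omega)-q(\omega)|\le Ca^{-\ell}\langle\omega\rangle^{-\ell},$$
*where $C$ depends only on $d,\ell,\mu',\chi$ and the $C_j$.*

**Proof.** Multiply $q$ by a monomial of degree $i$. All derivatives of the product of order at least $i+d$ are integrable. Hence $\check q$ is smooth away from the origin, and each of its derivatives decays faster than every power. Each derivative of $\{1-\chi(\cdot/a)\}\check q$ therefore has $L^1$ norm $O(a^{-\ell})$. Taking Fourier transforms gives the claim. ∎

**Lemma 2.** *Let $\psi_1,\psi_2$ be even spectral densities between $\phi_0/2$ and $2\phi_0$, and put $\Delta=(\psi_2-\psi_1)/\phi_0$. At any $n$ sites in $\mathcal D_n$, the corresponding Gaussian laws have total variation distance at most*
$$C\min\{\sqrt n\,\|\Delta\|_\infty,\ \sqrt V\,\|\Delta\|_2\}.$$

**Proof.** We may take the sites to be distinct, so that the covariance matrices $\Sigma_1,\Sigma_2$ are positive definite. By [7, Theorem 1.1], the distance is at most $3/2$ times the Frobenius norm of
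$$\Xi=\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}.$$
The spectral representation gives $\|\Xi\|\le2\|\Delta\|_\infty$, which proves the first bound.

For the second, suppose $\Delta\in L^2$. Let $g_*=(\chi*\chi)\check q$ with $q=\langle\cdot\rangle^{-\mu}$. This function is supported in $[-2,2]^d$. Its transform is a positive multiple of $\widehat\chi^2*q$. The inequalities $\langle\omega-y\rangle^{\pm\mu}\le C\langle\omega\rangle^{\pm\mu}\langle y\rangle^\mu$ show that $\widehat g_*^{\,2}\asymp\phi_0$.

Let $\mathcal E$ be the centered cube of side $\lambda+4$. Define $\mathcal T:\mathbb R^n\to L^2(\mathcal E)$ by $\mathcal Tz=\sum_iz_ig_*(\cdot-s_i)$. By Plancherel's theorem,
$$\|\mathcal Tz\|_2^2\le Cz'\Sigma_1z,\qquad\Sigma_2-\Sigma_1=\mathcal T^*\mathcal H\mathcal T.$$
Here $\mathcal H$ is the operator on $L^2(\mathcal E)$ with kernel $h(x-y)$, where $\widehat h=(2\pi)^d(\psi_2-\psi_1)/\widehat g_*^{\,2}$. Therefore
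$$\|\Xi\|_F^2\le C\|\mathcal H\|_{HS}^2\le C(\lambda+4)^d\|h\|_2^2\le CV\|\Delta\|_2^2.\qquad∎$$

### 5.4. Proof of Theorem 1

Let $\delta=\|A\|$. We have $|\phi_A/\phi_0-1|\le C\delta$. If $\delta\le cn^{-1/2}$, Lemma 2 allows the choice $P=P_0$. This law belongs to $\mathcal P_0$ by the Gaussian argument in Step 4 below. From now on, assume $0<\delta\le cV^{-\gamma}$.

**Step 1: splitting the spectrum.** Write
$$\phi_A/\phi_0=(1+\omega'A\omega/\langle\omega\rangle^2)^{-\mu}=1+\delta v_A(\omega).$$
Then $|D^jv_A|\le C_j\langle\omega\rangle^{-j}$ uniformly in $A$. Put $K_0=1+\sup_{A,\omega}|v_A(\omega)|$ and $q=\langle\omega\rangle^{-\mu}(K_0-v_A)^{1/2}$, so that
$$(1+K_0\delta)\phi_0=\phi_A+\delta q^2.$$
Lemma 1 applies to $q$ uniformly in $A$. Thus $g_0=\chi\check q$ satisfies
$$\widehat g_0^{\,2}\le C\phi_0,\qquad|q^2-\widehat g_0^{\,2}|\le C\phi_0\langle\omega\rangle^{-d}.\tag{5.7}$$

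Let $\chi_1$ be smooth, real, even and supported in $[-1,1]^d$, with integral one and vanishing moments of orders $1,\dots,m-1$. Then $|1-\widehat\chi_1(\omega)|\le C\min\{1,\|\omega\|^m\}$. Define $g$ and $\psi$ by
$$\widehat g(\omega)=\sqrt\delta\,\widehat g_0(\omega)\{1-\widehat\chi_1(r_*\omega)\},\qquad\psi=(1+K_0\delta)\phi_0-\widehat g^{\,2}.$$
The function $g$ is real, even and supported in $[-2,2]^d$. Since $m>\nu$, (2.3) gives
$$\sigma_R^2:=\int\widehat g^{\,2}\le C\delta\int\|\omega\|^{-2\mu}\min\{1,\|r_*\omega\|^{2m}\}\,d\omega\le C\delta r_*^{2\nu}\le CcV^{-\xi}.\tag{5.8}$$
Moreover,
$$\psi-\phi_A=\delta(q^2-\widehat g_0^{\,2})+\delta\,\widehat g_0^{\,2}\{2\widehat\chi_1(r_*\omega)-\widehat\chi_1(r_*\omega)^2\}.$$
By (5.7), $|\psi-\phi_A|\le C\delta\phi_0\langle r_*\omega\rangle^{-d}$. For small $c$, both $\psi$ and $\phi_A$ therefore lie between $\phi_0/2$ and $2\phi_0$. Using (2.3) again,
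$$\sqrt V\,\|(\psi-\phi_A)/\phi_0\|_2\le C\sqrt V\,\delta r_*^{-d/2}\le Cc.\tag{5.9}$$

**Step 2: the null process.** Let $L=\lambda^{1-\zeta}\in[1,\lambda]$ and $\varepsilon_1=6^{-d}\varepsilon/2$. Let $\mathcal U$ be the union of cubes of side $L$ centered at the points of a Poisson process of intensity $\varepsilon_1/V$. Its volume fraction is
$$\vartheta=1-\exp(-\varepsilon_1V^{-\zeta})\ge\varepsilon_1V^{-\zeta}/2.$$
Let $\mathcal W$ be Gaussian white noise with variance measure $(2\pi)^ddx$, and let $G$ be Gaussian with spectral density $\psi$. Take $\mathcal U,\mathcal W,G$ independent, and define
$$Z=G+R,\qquad R(s)=\vartheta^{-1/2}\int g(s-x)\,\mathbb I(x\in\mathcal U)\,d\mathcal W(x).$$
These processes are strictly stationary and mean-square continuous, and we use measurable versions. The spectral density of $R$ is $\widehat g^{\,2}$. That of $Z$ is therefore exactly $(1+K_0\delta)\phi_0$. Let $P$ be the law of $Z$.

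The process $R$ vanishes at all sites in $\mathcal D_n$ unless a Poisson point falls in the centered cube of side $\lambda+L+4\le6\lambda$. This has probability at most $\varepsilon/2$. By Lemma 2 and (5.9), $P$ and $P_A$ are within $\varepsilon/2+Cc\le\varepsilon$ on every finite subset of $\mathcal D_n$, for small $c$. It remains to check the moment and mixing bounds.

**Step 3: moments.** Given $\mathcal U$, the variable $R(s)$ is centered normal. Its conditional variance is at most $\sigma_R^2/\vartheta$ and has mean $\sigma_R^2$. Hence
$$E|R(s)|^p\le C\sigma_R^2(\sigma_R^2/\vartheta)^{p/2-1}=C\big(\sigma_R^2/\vartheta^{1-2/p}\big)^{p/2}.$$
By (5.8), $\sigma_R^2\le\vartheta^{1-2/p}$ once $c$ is small in terms of $\varepsilon$. So $E|Z(s)|^p$ is bounded by a constant that does not depend on $\varepsilon$.

**Step 4: mixing.** Let $E$ and $F$ be at distance $a$.

First consider $G$, with $a\ge5$. At lags $|h|\ge a$, its covariance equals that of $(1+K_0\delta)\phi_0$, because $g*g$ vanishes there. Lemma 1, applied to $\phi_0$, shows that this covariance can be written as
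$$\int e^{\imath\omega'h}\psi_a(\omega)\,d\omega\quad(|h|\ge a),\qquad|\psi_a|\le Ca^{-\beta}\phi_0\le Ca^{-\beta}\psi.$$
By the Cauchy–Schwarz inequality, linear combinations of $G$ on $E$ and on $F$ have correlation at most $Ca^{-\beta}$. For Gaussian families, the maximal correlation is the supremum over linear combinations [13]. Thus $\rho_G(E,F)\le C(1+a)^{-\beta}$ for all $a\ge0$.

Next consider $R$. Its restrictions to $E$ and $F$ are independent if $a>L+4$. In Case $\rho$ we have $L=1$, so $\rho_R(E,F)\le6^\beta(1+a)^{-\beta}$.

In Case $\alpha$ we have $V^{-\zeta}=L^{-\beta}$. Suppose $E$ is covered by $b$ unit cubes. Then $R$ vanishes on $E$ outside an event of probability at most
$$b\,\varepsilon_1(L+5)^d/V\le bL^{-\beta}.$$
Every event determined by $R$ on $E$, or else its complement, is contained in this exceptional event up to a null set. So $\alpha_R(E,F)\le bL^{-\beta}\le6^\beta b(1+a)^{-\beta}$ for $a\le L+4$.

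When independent pairs of $\sigma$-fields are joined, the strong mixing coefficient is at most the sum of the individual coefficients, and the maximal correlation equals their maximum [4, Theorem 5.1]. Hence $Z=G+R$ satisfies (2.2), and $P\in\mathcal P_0$. ∎

### 5.5. Proofs of Propositions 4.1 and 4.2

**Proof of Proposition 4.1.** Repeat Section 5.4 with $K_0=0$, $g_0=g_1$ and $q=\widehat g_1$. The bounds (5.7) hold because $\widehat g_1^{\,2}\le C\phi_0^{\rm sep}$. In place of (5.8), use
$$\int\widehat g^{\,2}\le C\delta\sum_i\int\phi_0^{\rm sep}(\omega)\min\{1,r_*^2\omega_i^2\}\,d\omega\le C\delta r_*.$$
Lemma 2 holds for $\phi_0^{\rm sep}$ on taking $g_*$ to be a product of the one-dimensional kernels with $\mu=1$. In Step 4, apply Lemma 1 in dimension one to each factor $(1+\omega_i^2)^{-1}$. The product of the truncated factors has relative error $O(a^{-\beta})$, and its inverse transform vanishes for $|h|\ge a$. The remaining steps are unchanged. ∎

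**Proof of Proposition 4.2.** Assume $\delta=\|A\|>0$, and keep $K_0,q,g_0$ from Section 5.4. Fix $c_3>0$ with $c_3\widehat g_0^{\,2}\le\phi_0/4$. Let $N_\theta(x)$ count the points in $x+\mathcal C$ of a Poisson process of intensity $\theta$, and put
$$R_\theta(s)=\int g_0(s-x)\sqrt{c_3N_\theta(x)}\,d\mathcal W(x).$$
This process has spectral density $\theta c_3\widehat g_0^{\,2}$, and its restrictions to sets more than $3$ apart are independent. By Jensen's inequality, its $p$th moment is bounded for $\theta\le2$.

Take $\theta=1+\delta/c_3$. Let $P'$ and $P$ be the laws of $G_1+R_1$ and $G_2+R_\theta$, where $G_1$ and $G_2$ are independent Gaussian summands with spectral densities
$$\psi_1=\phi_A-c_3\widehat g_0^{\,2},\qquad\psi_2=(1+K_0\delta)\phi_0-\theta c_3\widehat g_0^{\,2}.$$
For small $c$, both densities lie between $\phi_0/2$ and $2\phi_0$. The laws $P'$ and $P$ have spectral densities $\phi_A$ and $(1+K_0\delta)\phi_0$. Both satisfy (2.2) by Step 4, since Lemma 1 also applies uniformly to $\phi_A$.

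We have $\psi_2-\psi_1=\delta(q^2-\widehat g_0^{\,2})$. By (5.7) and Lemma 2, the Gaussian parts are within $C\sqrt V\delta$ in total variation. The other parts depend only on $\mathcal W$ and the Poisson points in a cube of side $\lambda+3$. On this cube, the two Poisson laws have Kullback–Leibler divergence at most $(\lambda+3)^d(\theta-1)^2$. By Pinsker's inequality, the total distance is at most $C\sqrt V\delta\le Cc$. ∎

## 6. Conclusions

For tests of covariance isotropy with uniformly controlled size over the classes of Section 2, the detection boundary at Gaussian Matérn alternatives is $\max\{n^{-1/2},V^{-\gamma}\}$. When $\xi>1/2$, sufficiently dense sampling improves by a power of $V$ on both the local rate of [VBLN] and the root-volume rate. No choice of estimating functions, frequency grid or sites can go beyond $V^{-\gamma}$ while retaining this size control.

Several questions remain. The test here is conservative, and its constants were chosen for the proof rather than for practice. We have not addressed chi-square calibration at the optimal rate, or adaptation to unknown $\nu$. The sharp boundary for separability is also open, since Proposition 4.1 gives only a lower bound.
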